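# The minimum time headway of connected and autonomous vehicles over lossy and rate-limited V2V links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small a constant time headway can be made by any causal encoder and controller when vehicle-to-vehicle (V2V) packets are sampled, delayed, lost or quantized. String stability is taken in the mean-square sense. The vehicles have an uncertain first-order actuation lag, exact measurements and no saturation, and packet timing is stationary and independent of the motion.

For cooperative adaptive cruise control (CACC), we prove that the infimum of the string-stable headways equals the mean age of information, provided the age has a finite sixth moment. For CACC+, with $r$ predecessors, forwarding, and links that are independent and identically distributed across senders, it equals a first-passage time constant of the network. Here string stability means a gain bounded uniformly in the platoon length. For a follower that relies only on a lossless link with period $T$, latency $\ell$ and $b$ bits per packet on average, the headway is at least $\ell+T/2+T/(4^b-1)$. A variable-length code approaches this bound at a cost of less than $1.26$ additional bits per packet.

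## I. Introduction

V2V communication allows automated vehicles to follow one another more closely without amplifying disturbances along the platoon. Under a constant time headway policy, this benefit is measured by the smallest headway compatible with string stability.

Darbha, Konduri and Pagilla [1] related this headway to the parasitic actuation lag $\tau\in(0,\tau_0]$. Ma, Pagilla and Darbha [2] added a constant latency $\ell$. For a linear CACC law with feedforward gain $k_a\in(0,1)$, they showed that any headway above $\max\{2(\tau_0+k_a\ell)/(1+k_a),\ell/2\}$ can be used, and they extended the bound to CACC+. They left two questions open: the effect of quantization and bandwidth constraints, and the effect of stochastic packet loss under sampled-data control.

Imperfect links have been studied extensively. Headway bounds are available for noisy signals [3] and for the averaged dynamics under packet loss [4]. Means and variances are analyzed in [5], [6], and sufficient conditions for string stability in expectation are given in [7], [8]. Massow et al. [9] argue by a thought experiment that a constant latency is the smallest possible time gap. The conditions in [1]–[8] concern prescribed controller structures, so they do not separate the cost of the link from the cost of the design. We are not aware of an earlier exact characterization over all controllers for a random link, or of a data-rate bound on the headway.

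The problem considered here is the following: given the communication network, what is the smallest string-stable headway over all encoders and controllers? Under the assumptions in the abstract, the contributions are as follows.

- For CACC, the answer is the mean *age of information* [10], that is, the mean age of the freshest data held by the follower. Sampling, jitter and bursts of losses matter only through this number. The law of [2], with dead reckoning and feedback of the vehicle's own acceleration, approaches the limit.
- For CACC+, the answer is the asymptotic mean age per vehicle of forwarded data. Below it, the worst-case spacing errors grow at least linearly with the platoon length. For independent Poisson links delivering $\nu$ packets per second, it is of order $\ell/r+1/(\nu r^2)$.
- If the follower relies only on a lossless link with fixed latency $\ell$ and average rate $R$ bit/s, and the packet period is free, the answer lies between $\ell+0.72/R$ and $\ell+1.78/R$.

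Section II gives the model and a lemma that connects string stability with estimation. Section III contains the main results, Section IV evaluates them on examples, and Section V concludes.

## II. Preliminaries

Vehicle $0$ is the leader. As in [2], follower $i$ obeys
$$\ddot x_i=a_i,\qquad \tau\dot a_i+a_i=u_i,\tag{1}$$
where the common lag $\tau\in(0,\tau_0]$ is unknown. All variables are deviations from steady cruise and vanish for $t\le0$. With $v_i=\dot x_i$ and time headway $h\ge0$, the spacing error is
$$\delta_i=x_i-x_{i-1}+hv_i .$$
A *maneuver* is a continuous, square-integrable acceleration that vanishes for $t\le 0$. We write $\|\cdot\|$ for the $L_2$ norm. Transfer functions act on signals with zero initial conditions.

**Definition 2.1 (age of a link).** A link is described by a random nondecreasing function $U(t)\le t$, the time stamp of the freshest packet available to the receiver at time $t$. The *age* is $A(t)=t-U(t)$. We assume that $A$ is jointly measurable and independent of the maneuver, and that the law of $A(t)$ does not depend on $t$. We write $A$ for a variable with this law, and $\bar A=\mathbb EA$.

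A packet may contain anything that its sender knew when the packet was generated. A *scheme* consists of encoders and controllers, which may be nonlinear, time varying and randomized. Let $\mathcal R$ be the $\sigma$-field generated by the links and all random seeds. It is independent of the maneuver. For a single link, the only restriction on a scheme is that $a_i(t)$ is a measurable function of $\mathcal R$ and of the predecessor's maneuver up to time $U(t)$.

**Definition 2.2 (robust mean-square string stability).** A scheme for one link is *string stable* if there are $M,\beta<\infty$ such that, for every $\tau\in(0,\tau_0]$ and every maneuver $a_{i-1}$,
$$\mathbb E\|a_i\|^2\le\|a_{i-1}\|^2+\beta,\qquad \mathbb E\|\delta_i\|^2\le M\|a_{i-1}\|^2+\beta.\tag{2}$$

The first inequality is a gain condition in expectation, as in [7], [8]. For a deterministic linear scheme $a_i=Ha_{i-1}$, it is the condition $\|H\|_\infty\le1$ of [1], [2]. The second inequality says that the spacing policy is enforced.

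**Definition 2.3 (uniform string stability).** A scheme for a platoon is *uniformly string stable* if there is $M<\infty$ such that
$$\mathbb E\|a_i\|^2+\mathbb E\|\delta_i\|^2\le M\|a_0\|^2$$
for all $i\ge1$, all $\tau\in(0,\tau_0]$ and all maneuvers $a_0$.

For $\epsilon>0$, let $w$ be the Ornstein–Uhlenbeck process $dw=-\epsilon w\,dt+dB$, $w(0)=0$, where $B$ is a standard Brownian motion independent of $\mathcal R$. Given its past up to time $t\ge 0$, the variance of $w(t+u)$ is
$$\psi(u)=\frac{1-e^{-2\epsilon u}}{2\epsilon},$$
which increases to $u$ as $\epsilon\downarrow0$. The next lemma shows that a string-stable follower must estimate $w$ with a mean-square error of essentially at most $h$.

**Lemma 2.1.** *If a causal scheme satisfies (2), then its response to $a_{i-1}=w$ satisfies*
$$\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E\,(w-a_i)^2\le h+\epsilon\sqrt M.\tag{3}$$

*Proof.* A continuous input on $[0,t]$ can be continued to a maneuver with arbitrarily little extra energy. By causality, (2) therefore holds on every interval $[0,t]$ for every path of $w$.

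For $\sigma>0$, put $\langle f,g\rangle=\sigma\int_0^\infty e^{-\sigma t}\,\mathbb E[f(t)g(t)]\,dt$ and $W=\langle w,w\rangle=1/(\sigma+2\epsilon)$. Integrating the finite-horizon inequalities against $\sigma^2e^{-\sigma t}dt$ gives
$$\langle a_i,a_i\rangle\le W+\sigma\beta,\qquad \langle\delta_i,\delta_i\rangle\le MW+\sigma\beta .$$

Suppose that $f(u)$ is determined by $\mathcal R$ and by $w$ up to time $u$, and that $\langle f,f\rangle<\infty$. Then $\mathbb E[w(t)f(u)]=e^{-\epsilon(t-u)}\mathbb E[w(u)f(u)]$ for $t\ge u$. Fubini's theorem gives $\langle w,\int_0^\cdot f\rangle=\langle w,f\rangle/\varrho$, where $\varrho=\sigma+\epsilon$. Applying this to $\delta_i=\iint(a_i-w)+h\int a_i$ yields
$$(1+h\varrho)\langle w,a_i\rangle=W+\varrho^2\langle w,\delta_i\rangle .$$
Consequently,
$$\begin{aligned}\langle w-a_i,w-a_i\rangle&\le 2W+\sigma\beta-2\langle w,a_i\rangle\\&\le\sigma\beta+2h\varrho W+2\varrho^2\sqrt{W(MW+\sigma\beta)} .\end{aligned}$$
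The last expression tends to $h+\epsilon\sqrt M$ as $\sigma\downarrow0$. The lower limit of the time averages is at most that of the discounted averages, which proves (3). ∎

## III. Main Results

We first treat unquantized packets, for CACC and then for CACC+, and afterwards impose a bit rate.

### A. CACC with Sampling, Delay and Packet Loss

Let each packet contain the sender's position, velocity and acceleration. The follower extrapolates the freshest packet by dead reckoning:
$$\begin{aligned}\hat a&=a_{i-1}(t-A(t)),\\ \hat v&=v_{i-1}(t-A(t))+A(t)\hat a,\\ \hat x&=x_{i-1}(t-A(t))+A(t)v_{i-1}(t-A(t))+\tfrac12A(t)^2\hat a .\end{aligned}$$
Prediction as a remedy for packet loss appears, for example, in [11]. The control input is
$$u_i=-k_ea_i+(1+k_e)\big[k_a\hat a-k_v(v_i-\hat v)-k_p(x_i-\hat x+hv_i)\big],\tag{4}$$
where $k_e\ge0$ and
$$k_a=1-\kappa h_1,\qquad k_v=\kappa,\qquad k_p=\kappa^3 .\tag{5}$$

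**Theorem 3.1.** *The following hold for a link as in Definition 2.1.*

*(a) Every string-stable scheme has $h\ge\bar A$.*

*(b) Suppose that $\mathbb EA^6<\infty$ and $h>h_1>\bar A+\tau_0/(1+k_e)$. Then (4)–(5) is internally stable and string stable, with $\beta=0$, for all sufficiently small $\kappa>0$.*

*In particular, if $\mathbb EA^6<\infty$, the infimum of the string-stable headways is exactly $\bar A$.*

The gain $k_e$ simply replaces $\tau$ by $\tau/(1+k_e)$. It is therefore enough to analyze $k_e=0$, which we do in a form that also serves for CACC+. Put
$$\gamma=k_v+hk_p,\qquad D(s)=\tau s^3+s^2+\gamma s+k_p .$$

**Lemma 3.1.** *Let $k_e=0$, $\mathbb EA^6<\infty$, $\tau_1>0$, $h_1>\bar A+\tau_1$ and $h\ge0$. For all sufficiently small $\kappa$, there are constants $c,M>0$ with the following properties. For every $\tau\in(0,\tau_1]$ and every square-integrable $a_{i-1}$, the polynomial $D$ is Hurwitz and*
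$$x_i=Hx_{i-1}+D^{-1}n,\qquad \mathbb En=0,$$
*where $H$ is a deterministic stable transfer function. Moreover:*

*(i) $|D(j\omega)|\ge c(1+\omega^2)$, and $\mathbb E\big(\|a_i\|^2+\|\delta_i\|^2+\|\dot\delta_i\|^2\big)\le M\|a_{i-1}\|^2$.*

*(ii) If $h>h_1$, then $\|H\|_\infty\le1$ and $\mathbb E\|a_i\|^2+\kappa^2\,\mathbb E\|n\|^2\le\|a_{i-1}\|^2$.*

*Proof.* Take $\kappa\le1/8$ small enough that $k_a>0$ and $2\tau_1\kappa^2<1$. Then $\gamma>\tau k_p$, so $D$ is Hurwitz.

Let $g(\alpha)=k_a+k_v\alpha+k_p\alpha^2/2$. At an instant when the age is $\alpha$, the quantity $k_a\hat a+k_v\hat v+k_p\hat x$ is the output of the filter
$$\mathcal N_\alpha(s)=e^{-s\alpha}\big[k_p+g'(\alpha)s+g(\alpha)s^2\big]$$
driven by $x_{i-1}$. Since $\partial_\alpha\mathcal N_\alpha=-s^3g(\alpha)e^{-s\alpha}$, we have $\mathcal N_\alpha=k_p+k_vs+s^2G_\alpha$, where
$$G_\alpha(s)=k_a-s\int_0^\alpha g(u)e^{-su}du=g(\alpha)e^{-s\alpha}-\int_0^\alpha g'(u)e^{-su}du.\tag{6}$$
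Thus
$$Dx_i=(k_p+k_vs)x_{i-1}+\zeta,\qquad \zeta(t)=(G_{A(t)}a_{i-1})(t).$$
Set $H=\mathbb E\mathcal N_A/D$ and $n=\zeta-\mathbb E\zeta$.

The law of $A(t)$ does not depend on $t$. By Fubini's theorem, $\mathbb E\zeta=(\mathbb EG_A)a_{i-1}$ and $\mathbb E\|\zeta\|^2=\mathbb E\|G_Aa_{i-1}\|^2$. With $\mathcal A$ the Fourier transform of $a_{i-1}$, it follows that
$$\mathbb E\|n\|^2=\frac1{2\pi}\int V(\omega)|\mathcal A(\omega)|^2d\omega,\qquad V=\mathbb E\,|G_A(j\omega)-\mathbb EG_A(j\omega)|^2.\tag{7}$$
No assumption on the time correlation of the age is needed here.

(i) We have $|D(j\omega)|^2=(\omega^2-k_p)^2+\omega^2(\gamma-\tau\omega^2)^2$. If $\tau_1\omega^2\le\kappa/2$, this is at least $\omega^4+k_p^2$. Otherwise $|D|\ge\omega^2-k_p\ge(1-2\tau_1\kappa^2)\omega^2$. This proves the bound on $|D|$, and also
$$\|s^2/D\|_\infty\le\Gamma:=(1-2\tau_1\kappa^2)^{-1}.$$
By (6), $|G_\alpha(j\omega)|\le2g(\alpha)$, so $\mathbb E\|\zeta\|^2\le4\,\mathbb E[g(A)^2]\,\|a_{i-1}\|^2$. The remaining bounds follow from
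$$\begin{aligned}Da_i&=(k_p+k_vs)a_{i-1}+s^2\zeta,\\ D\delta_i&=(hk_v-1-\tau s)a_{i-1}+(1+hs)\zeta .\end{aligned}$$

(ii) Let $\Theta=\Gamma^2+\kappa^2=1+O(\kappa^2)$. Since $n$ has mean zero,
$$\mathbb E\|a_i\|^2\le\|Ha_{i-1}\|^2+\Gamma^2\,\mathbb E\|n\|^2 .$$
By (7), it suffices to prove
$$|H(j\omega)|^2+\Theta V(\omega)\le1\quad\text{for all }\omega.\tag{8}$$

The expression $g'(\alpha)^2-2k_pg(\alpha)=k_v^2-2k_ak_p$ does not depend on $\alpha$. Hence
$$\mathbb E|\mathcal N_A(j\omega)|^2=k_p^2+(k_v^2-2k_ak_p)\omega^2+m_2\omega^4,$$
where
$$m_2=\mathbb E[g(A)^2]=1-2\kappa(h_1-\bar A)+O(\kappa^2).$$

We need two bounds on $V$. The first expression in (6) gives
$$V\le K\omega^2,\qquad K=1+\mathbb E\big[(A+A^2/2+A^3/6)^2\big].$$
In particular, $V\le1/2$ when $\omega^2\le1/(2K)$. For larger $\omega$,
$$V\le\mathbb E|\mathcal N_A|^2/\omega^4\le m_2+2K\kappa^2+4K^2\kappa^6 .$$
Since $h_1>\bar A$, we conclude that $\Theta V\le1$ at all frequencies when $\kappa$ is small.

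Next, $|D|^2-\mathbb E|\mathcal N_A|^2=c_1\omega^2+c_2\omega^4+\tau^2\omega^6$, where
$$\begin{aligned}c_1&=\gamma^2-k_v^2-2k_p(1-k_a)\ge2(h-h_1)\kappa^4,\\ c_2&=1-2\tau\gamma-m_2\ge2(h_1-\bar A-\tau_1)\kappa-O(\kappa^2).\end{aligned}$$
Also $|DH|^2=\mathbb E|\mathcal N_A|^2-\omega^4V$ and $|D|^2\le k_p^2+\gamma^2\omega^2+\omega^4+\tau^2\omega^6$. Combining these facts gives
$$|D|^2\big(1-|H|^2-\Theta V\big)\ge\big(c_1-\Theta Kk_p^2\big)\omega^2+\big(c_2-\Theta K\gamma^2-(\Theta-1)\big)\omega^4 .$$
The term subtracted from $c_1$ is $O(\kappa^6)$, and the terms subtracted from $c_2$ are $O(\kappa^2)$. Both coefficients are therefore positive for small $\kappa$, uniformly in $\tau$. This proves (8). ∎

*Proof of Theorem 3.1.* (a) Use the input $w$ of Lemma 2.1. Given $\mathcal R$ and the path of $w$ up to time $t-A(t)$, the value $a_i(t)$ is determined, while $w(t)$ has variance $\psi(\min\{A(t),t\})$. Hence (3) gives $\mathbb E\psi(A)\le h+\epsilon\sqrt M$. Let $\epsilon\downarrow0$ and use monotone convergence.

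(b) Apply Lemma 3.1 with $\tau_1=\tau_0/(1+k_e)$. The final assertion follows because $k_e$ may be arbitrarily large. ∎

**Remark 3.1 (relation to earlier results).**

- For $A\equiv\ell$ and $k_e=0$, part (b) gives $h>\tau_0+\ell$, the limit of the bound in [2] as $k_a\to1$. The theorem shows that the term $\tau_0$ is due to the controller structure, whereas the term $\ell$ cannot be removed.
- Under signal-independent sampling, the mean age equals the least mean-square error in tracking a Wiener process; see [12]. Lemma 2.1 brings this estimation problem into string stability.
- With independent links, Lemma 3.1 can be iterated along the platoon. Since $\sup_t\delta_i^2\le2\|\delta_i\|\|\dot\delta_i\|$, we obtain the peak bound $\mathbb E\sup_t\delta_i^2\le M\|a_0\|^2$ for all $i$.

**Remark 3.2 (the benefit of V2V over radar).** An exact radar with delay $\theta$ is a link of age $\theta$. Together with a V2V link of age $A$, it forms a link of age $\min\{\theta,A\}$. V2V communication therefore lowers the minimum headway by exactly $\mathbb E\max\{\theta-A,0\}$.

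A common actuation dead time $\phi$ can be included when $\phi$ and $\tau$ are known. Each vehicle computes its own state $\phi$ seconds ahead from its past inputs and transmits that state. A shift of time then gives (1), with the V2V age unchanged and the radar delay increased by $\phi$.

### B. CACC+ with Sampling, Delay and Packet Loss

Now vehicle $l$ has links to vehicles $l+1,\dots,l+r$, with time stamps $U_{l,i}$ and ages $A_{l,i}$. We assume that the vector processes $(A_{l,l+1},\dots,A_{l,l+r})$ are stationary in time, and independent and identically distributed over $l$. Links with the same sender may be dependent.

Vehicles may forward data. The freshest time stamp of vehicle $l$ that can reach vehicle $i$ is
$$U^*_{l,i}(t)=\max\ U_{i_0,i_1}\circ U_{i_1,i_2}\circ\cdots\circ U_{i_{k-1},i_k}(t),$$
where the maximum is over chains $l=i_0<\dots<i_k=i$ with steps of length at most $r$. Under any scheme, $a_i(t)$ depends on the leader's maneuver only up to time $U^*_{0,i}(t)$. Put
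$$A^*_{l,i}(t)=t-U^*_{l,i}(t),\qquad \bar A_N=\mathbb EA^*_{0,N}(t).$$

Concatenating chains and using independence gives $\bar A_{N+N'}\le\bar A_N+\bar A_{N'}$. By Fekete's lemma,
$$\mu:=\lim_{N\to\infty}\bar A_N/N=\inf_N\bar A_N/N .$$
This is a time constant in the sense of first-passage percolation [13]. Its reciprocal is an information velocity; compare [14].

For a window length $m$ and weights $\pi_q>0$ with sum one, consider the law
$$u_i=\sum_{q=1}^m\pi_q\big[k_a\hat a_{i-q}-k_v(v_i-\hat v_{i-q})-k_p(x_i-\hat x_{i-q}+qhv_i)\big],\qquad i\ge m.\tag{9}$$
The hats denote dead reckoning from data of age $A^*_{i-q,i}$. To supply these data, each packet carries the freshest time-stamped states of its sender and of up to $m-1$ vehicles ahead of it. A vehicle with $1\le i<m$ applies (4) to the leader's data, with $k_e=0$ and headway $ih$.

**Theorem 3.2.** *Suppose that the links satisfy the assumptions above and that $\mathbb EA_{0,1}^6<\infty$.*

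*(a) If $h<\mu$, there is $c>0$ with the following property. If a scheme satisfies $\mathbb E\|\delta_i\|^2\le M_N\|a_0\|^2$ for all $i\le N$ and all maneuvers, then $M_N\ge cN^2$.*

*(b) If $h>\mu$, there are $m$, weights $\pi_q$ and gains (5) for which (9) is uniformly string stable.*

*In particular, the infimum of the uniformly string-stable headways is exactly $\mu$.*

*Proof.* The chain of nearest neighbors shows that the $L^p$ norm of $A^*_{0,N}(t)$ is at most $N$ times that of $A_{0,1}(t)$, for $1\le p\le6$.

(a) Choose $h<h'<h''<h'''<\mu$. Since $\bar A_N\ge N\mu$, the Paley–Zygmund inequality gives
$$\mathbb P\big(A^*_{0,N}(t)>Nh'''\big)\ge p_0:=(\mu-h''')^2/\mathbb EA_{0,1}^2 .$$

Let $a_0(t)=\sin(\pi t/N)$ on $[0,N]$, and $a_0=0$ elsewhere. Then $\|a_0\|^2=N/2$ and $x_0(t)=N^2X(t/N)$, where $X$ is a fixed function that is positive and increasing on $(0,\infty)$.

Solving $(1+hs)x_i=x_{i-1}+\delta_i$ gives
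$$x_N-\tilde x=\sum_{i=1}^N(1+hs)^{-(N-i+1)}\delta_i,\qquad \tilde x:=(1+hs)^{-N}x_0 .$$
Each filter has gain at most one, so
$$\mathbb E\|x_N-\tilde x\|^2\le N^3M_N/2.\tag{10}$$

The filter $(1+hs)^{-N}$ is convolution with a probability measure on $[0,\infty)$ of mean $Nh$. For $t\in[Nh'',Nh''']$, Markov's inequality gives
$$\tilde x(t)\ge(1-h/h')\,N^2X(h''-h').$$
For each such $t$, with probability at least $p_0$, no information generated after time $0$ has reached vehicle $N$ from the leader. On this event, $x_N(t)$ equals its value under the zero maneuver, which is zero by the assumed bound. The left side of (10) is thus at least a positive constant times $N^5$. This proves (a).

(b) Since $\max_{q\le m}\bar A_q=\mu m+o(m)$, we can take $m$ large and $\pi_m$ close to one, and choose $h_1$ so that
$$\bar h:=h\sum_q q\pi_q>h_1>\tau_0+\max_{q\le m}\bar A_q .$$
Choose $\kappa$ small enough for Lemma 3.1 to apply to the finitely many ages and headways involved. Let $\mathcal F_l$ be generated by the links with senders of index less than $l$. Then $x_l$ is $\mathcal F_l$-measurable, and $A^*_{l,i}$ is independent of $\mathcal F_l$. Below, constants do not depend on $i$, $\tau$ or $a_0$.

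*Accelerations.* By linearity, for $i\ge m$, $x_i$ is the $\pi$-average of $m$ single-link responses with headway $\bar h$. Apply Lemma 3.1 to the $q$-th response conditionally on $\mathcal F_{i-q}$. With $D$ formed using $\bar h$, this gives
$$x_i=\sum_q\pi_qH_qx_{i-q}+D^{-1}n_i,\qquad \|H_q\|_\infty\le1,\qquad \mathbb E[n_i\mid\mathcal F_{i-m}]=0 .$$
Writing $E_i=\mathbb E\|a_i\|^2$ and using convexity, it also gives
$$E_i+\kappa^2\,\mathbb E\|n_i\|^2\le\sum_q\pi_qE_{i-q}.$$
By induction and by summation, respectively,
$$\sup_iE_i\le\max_{l<m}E_l,\qquad \kappa^2\sum_{i\ge m}\mathbb E\|n_i\|^2\le\sum_{l<m}E_l.\tag{11}$$
Both right sides are $O(\|a_0\|^2)$ by Lemma 3.1(i).

*The first $m$ spacing errors.* Write $f\approx f'$ if $\mathbb E\|f-f'\|^2=O(\|a_0\|^2)$. For $i<m$, Lemma 3.1(i) shows that $x_i-x_0+ihv_i$ and its derivative are $\approx0$. Since $a_i\approx0$, we obtain
$$v_i\approx v_0,\qquad x_i\approx x_0-ihv_0 .$$
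The same lemma shows that $x_m-\sum_q\pi_qx_{m-q}+\bar hv_m$ and its derivative are $\approx0$. This gives the same two relations for $i=m$. Hence $\delta_i\approx0$ for $1\le i\le m$.

*The remaining spacing errors.* For $i>m$,
$$\delta_i=\sum_q\pi_qH_q\delta_{i-q}+\xi_i,\qquad \xi_i=D^{-1}\big[(1+hs)n_i-n_{i-1}\big].$$
By induction, the part of $\delta_i$ due to $\delta_1,\dots,\delta_m$ has expected energy at most $\max_{l\le m}\mathbb E\|\delta_l\|^2$. The other part is $\sum_{l=m+1}^i\Lambda_{i-l}\xi_l$, where
$$\Lambda_0=1,\qquad \Lambda_l=\sum_{q\le \min\{l,m\}}\pi_qH_q\Lambda_{l-q}.$$
In particular, $\|\Lambda_l\|_\infty\le1$.

Now $\xi_l$ is $\mathcal F_l$-measurable and $\mathbb E[\xi_l\mid\mathcal F_{l-m-1}]=0$. Terms whose indices differ by more than $m$ are therefore orthogonal. Splitting the sum by residues modulo $m+1$ bounds its expected energy by $(m+1)\sum_l\mathbb E\|\xi_l\|^2$. This is $O(\|a_0\|^2)$ by (11) and the lower bound on $|D|$. ∎

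**Corollary 3.1.** *Suppose that all links are independent. On each link, let the successful transmissions form a Poisson process of rate $\nu$ and arrive after latency $\ell$. Then, for every integer $1\le q\le r$,*
$$\frac\ell r+\frac1{e\nu r^2}\le\mu\le\frac{\ell+1/(q\nu)}{r-(q-1)/2}.$$
*In particular, $\mu\le 2\ell/(r+1)+2/(\nu r(r+1))$, and $r\mu\to\ell$ as $r\to\infty$.*

*Proof.* The age along a fixed chain with $k$ hops is a sum of $k$ independent copies of $\ell+\mathrm{Exp}(\nu)$. There are at most $r^k$ such chains from $0$ to $N$, and $k\ge N/r$. With $\lambda=e\nu r$,
$$\mathbb Ee^{-\lambda A^*_{0,N}}\le\sum_{k\ge N/r}\big(r\nu e^{-\lambda\ell}/\lambda\big)^k\le2e^{-(1+\lambda\ell)N/r}.$$
Jensen's inequality gives the lower bound.

For the upper bound, trace a chain backward from vehicle $N$. At each vehicle of index at least $r$, take the freshest link among its $q$ farthest senders. Each step uses new links, takes mean time $\ell+1/(q\nu)$, and has length uniform on $\{r-q+1,\dots,r\}$. At most one more hop is needed at the end. Wald's identity gives the bound. The last two claims follow by taking $q=r$ and $q=\lceil\sqrt r\,\rceil$. ∎

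**Remark 3.3.** For $r=1$, we have $\mu=\bar A$. Replacing the gain one in (2) by any gain bounded uniformly along the platoon therefore does not lower the limit. For lossless links of constant age $\ell$, we have $\mu=\ell/r$. Unlike the CACC+ bound in [2], this does not involve $\tau_0$, although (9) does not feed back the vehicle's own acceleration. Theorem 3.2 concerns disturbances that enter at the leader, and its constant $M$ may exceed one.

### C. CACC with a Finite Bit Rate

Let packets be sent at times $t_k=t_0+kT$, $k\ge0$, where the phase $t_0$ is uniform on $[0,T)$ and is included in $\mathcal R$. Each packet arrives after latency $\ell$, and the follower has no other information about its predecessor.

Packet $k$ is a word of $L_k$ bits from a prefix-free code, which may depend on $\mathcal R$ and on the earlier packets. A scheme *uses at most $b$ bits per packet* if
$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb EL_k\le b$$
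for every continuous random input that is independent of $\mathcal R$ and has $\sup_t\mathbb Ea_{i-1}(t)^2<\infty$. Define
$$h_{\rm lb}(b)=\ell+\frac T2+\frac{T}{4^b-1},\qquad b_0=1+\frac12\log_2\frac{\pi e}6\approx1.2546 .$$

**Theorem 3.3.** *The following hold for this link.*

*(a) Every string-stable scheme that uses at most $b>0$ bits per packet has $h\ge h_{\rm lb}(b)$.*

*(b) If $b>b_0$ and $h>h_{\rm lb}(b-b_0)$, there is a string-stable scheme that uses at most $b$ bits per packet. It uses a shared random dither, and $\beta$ can be made arbitrarily small.*

*Proof.* (a) We combine Lemma 2.1 with the entropy-power recursion of rate-limited control [15]. Let $\mathsf h$ denote differential entropy in nats, and put $P(X\mid\mathcal G)=e^{2\mathsf h(X\mid\mathcal G)}/(2\pi e)$. We use three standard facts [16].

- Every $\mathcal G$-measurable estimate of $X$ has mean-square error at least $P(X\mid\mathcal G)$.
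- Adding to $X$ a Gaussian variable independent of $(X,\mathcal G)$ increases $P$ by at least its variance. This is the entropy power inequality combined with Jensen's inequality.
- Conditioning further on a prefix-free word of mean length $L$ divides $P$ by at most $4^L$.

Use the input $w$. Let $\mathcal G_k$ be generated by $\mathcal R$ and packets $0,\dots,k$. Put $P_k=P(w(t_k)\mid\mathcal G_k)$ and $\alpha=e^{-\epsilon T}$. The three facts give $P_k\le1/(2\epsilon)$ and
$$4^{\mathbb EL_k}P_k\ge\alpha^2P_{k-1}+\psi(T),\qquad k\ge1 .$$
In particular, $P_k>0$ for $k\ge1$. Taking logarithms and summing,
$$\ln4\sum_{k=2}^K\mathbb EL_k\ge\sum_{k=1}^{K-1}\ln\Big(\alpha^2+\frac{\psi(T)}{P_k}\Big)+\ln(2\epsilon P_1).$$
The summand on the right is convex and decreasing in $P_k$. The averages of the $P_k$ therefore have lower limit at least $\psi(T)/(4^b-\alpha^2)$.

At time $t_k+\ell+u$, with $0\le u<T$, the follower's acceleration is $\mathcal G_k$-measurable. Its mean-square distance from $w$ is then at least $e^{-2\epsilon(\ell+u)}P_k+\psi(\ell+u)$. By (3),
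$$\frac1T\int_0^T\Big[\frac{e^{-2\epsilon(\ell+u)}\psi(T)}{4^b-\alpha^2}+\psi(\ell+u)\Big]du\le h+\epsilon\sqrt M .$$
Letting $\epsilon\downarrow0$ proves (a).

(b) The construction uses entropy-coded dithered quantization [17], with noise shaping to preserve the spacing policy. The step size is adapted so that one code works for every maneuver.

Let $z$ denote the unit delay on sequences, and $e^{-sT}$ on signals. For $c,\rho\in(0,1)$, put
$$F=\Big(\frac{1-z}{1-\rho z}\Big)^2,\qquad \Phi=\frac{1-c}{1-cz},\qquad \Psi=\frac{1-z}{1-cz}.$$
On $|z|=1$, we have $|1-\rho z|^2=(1-\rho)^2+\rho|1-z|^2$, and likewise for $c$. Hence
$$|F|\le1/\rho,\qquad |\Phi|^2+c|\Psi|^2=1.\tag{12}$$

*Step 1: sampling.* Let $\lambda=(1-\rho)/(T\sqrt\rho)$. The encoder samples $a_{i-1}+2\lambda v_{i-1}+\lambda^2x_{i-1}$ at the times $t_k$ and applies the filter $\rho F$. The result is
$$f_k=(Sa_{i-1})(t_k),\qquad S=\rho F\,(1+\lambda/s)^2 .$$
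Because $|1-z|\le|\omega|T$,
$$\rho|F|=\big(1+\lambda^2T^2/|1-z|^2\big)^{-1}\le\big(1+\lambda^2/\omega^2\big)^{-1}.$$
Thus $\|S\|_\infty\le1$. Expansion at $s=0$ gives
$$S=1-\theta_\rho s+O(s^2),\qquad \theta_\rho=T\,\frac{1-\sqrt\rho}{1+\sqrt\rho}.$$
Since the phase is uniform,
$$T\,\mathbb E\sum_{k<K}f_k^2\le\int_0^{KT}a_{i-1}^2.\tag{13}$$

*Step 2: quantization.* Let the shared dithers $\vartheta_k$ be independent and uniform on $[-\frac12,\frac12]$. Fix $\Delta_0>0$ and $\eta\in(0,\frac12)$, and put $\chi=12c\rho^3$. Define recursively
$$\begin{aligned}e&=\Psi f+(\Psi F-1)n,\\ J_k&=\text{the integer nearest to }e_k/\Delta_k+\vartheta_k,\\ q_k&=\Delta_k(J_k-\vartheta_k),\qquad n_k=q_k-e_k,\\ \Delta_{k+1}^2&=(1-\eta)\Delta_k^2+\eta\chi q_k^2 .\end{aligned}\tag{14}$$
The recursion is well defined because $\Psi F-1$ vanishes at $z=0$. Given the input, the phase and the earlier dithers, $n_k$ has mean zero and variance $\Delta_k^2/12$.

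The encoder sends $J_k$. The follower recovers $q_k$ and $\Delta_{k+1}$, and forms $y_k=y_{k-1}+(1-c)q_k$, with $y_{-1}=0$. Then
$$q=\Psi(f+Fn),\qquad y=\Phi(f+Fn).$$
By (12) and causality,
$$\mathbb E\sum_{k<K}(y_k^2+cq_k^2)\le\mathbb E\sum_{k<K}f_k^2+\frac1{12\rho^2}\sum_{k<K}\mathbb E\Delta_k^2 .$$
Summing the last line of (14) gives
$$\Delta_K^2+\eta\sum_{k<K}\Delta_k^2=\Delta_0^2+\eta\chi\sum_{k<K}q_k^2.\tag{15}$$
Consequently,
$$\mathbb E\sum_{k<K}\big(y_k^2+c(1-\rho)q_k^2\big)\le\mathbb E\sum_{k<K}f_k^2+\frac{\Delta_0^2}{12\eta\rho^2}.\tag{16}$$
For a maneuver, (13), (15) and (16) also give $\mathbb E\sum_kn_k^2=O(\|a_{i-1}\|^2+\Delta_0^2)$.

*Step 3: rate.* Put
$$\varphi(x)=(1-\eta+\eta\chi x^2)^{-1/(2\eta)},\qquad Z(\vartheta)=\sum_{J\in\mathbb Z}\varphi(J-\vartheta).$$
Encode $J_k$ with the Shannon code of the distribution $\varphi(J-\vartheta_k)/Z(\vartheta_k)$. By (14),
$$L_k\le1+\log_2Z(\vartheta_k)+\frac1{2\eta}\log_2\frac{\Delta_{k+1}^2}{\Delta_k^2}.$$
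The last terms telescope. For inputs with bounded second moment, (13), (15) and (16) give $\mathbb E\Delta_K^2=O(K)$. Since $\mathbb EZ(\vartheta_k)=\int\varphi$, Jensen's inequality bounds the rate by $1+\log_2\int\varphi$.

As $\eta\downarrow0$, dominated convergence gives $\int\varphi\to\sqrt{2\pi e/\chi}$. The rate bound therefore tends to $b_0-\frac12\log_2(c\rho^3)$. Choose $c$ slightly above $4^{-(b-b_0)}$, then $\rho$ close to one, and then $\eta$ small. The rate is then at most $b$, and
$$h_0:=\ell+\frac T2+\frac{Tc}{1-c}+\theta_\rho<h .$$

*Step 4: spacing.* The follower simulates a reference position $\xi$, initially zero, with $\ddot\xi=y_k$ on $I_k=[t_k+\ell,t_{k+1}+\ell)$. By (13) and (16),
$$\mathbb E\|\ddot\xi\|^2\le\|a_{i-1}\|^2+O(\Delta_0^2).$$
Let $\delta^\xi=\xi-x_{i-1}+h_0\dot\xi$. Integrating over the intervals $I_k$ gives
$$\delta^\xi(t_k+\ell)=(Ya_{i-1})(t_k+\ell)+(Q\Phi Fn)_k,$$
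where
$$Q=\frac{T^2z(1+z)}{2(1-z)^2}+\frac{h_0Tz}{1-z},\qquad Y=e^{-\ell s}Q\Phi S-s^{-2}.$$

The double zero of $F$ at $z=1$ makes $QF$ stable and bounded. Near $s=0$,
$$Q=s^{-2}\big(1+(h_0-T/2)s+O(s^2)\big),\qquad \Phi=1-\frac{Tc}{1-c}\,s+O(s^2).$$
By the choice of $h_0$, the filter $Y$ has no pole at zero, and so it is bounded on the closed right half-plane. Averaging over the phase gives
$$\mathbb E\sum_k\delta^\xi(t_k+\ell)^2=O(\|a_{i-1}\|^2+\Delta_0^2).$$

The function $\delta^\xi$ is continuous, and its second derivative inside $I_k$ is $\ddot\xi-a_{i-1}$. Its energy on $I_k$ is thus at most a constant times the sum of its two squared endpoint values and $\int_{I_k}(\ddot\xi-a_{i-1})^2$. Before $I_0$, it equals $-x_{i-1}$ on an interval of length at most $T+\ell$. Hence
$$\mathbb E\|\delta^\xi\|^2=O(\|a_{i-1}\|^2+\Delta_0^2).$$

Finally, let the follower track $\xi$ using (4), with age zero, headway $h-h_0$ and sufficiently large $k_e$. Lemma 3.1 gives $\mathbb E\|a_i\|^2\le\mathbb E\|\ddot\xi\|^2$. It also bounds the energies of $\delta'=x_i-\xi+(h-h_0)v_i$ and of $\dot\delta'$. Since
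$$\delta_i=\delta'+\delta^\xi+h_0\big(\dot\delta'-(h-h_0)a_i\big),$$
both inequalities in (2) hold with $\beta=O(\Delta_0^2)$. ∎

**Remark 3.4 (headway and bandwidth).** Suppose that $R$ bit/s are available, so that $b=RT$, and that $T$ can be chosen while $\ell$ stays fixed. Then
$$h_{\rm lb}(RT)=\ell+\frac T2\coth(RT\ln2)\ge\ell+\frac1{2R\ln2}.$$
Part (b), with $T=2.75/R$, attains $\ell+1.78/R$. The bandwidth thus adds a term of exact order $1/R$ to the latency. The vehicle has no exponentially unstable mode, so this restriction does not follow from the data-rate condition for stabilization [15].

## IV. Numerical Examples

The values below are evaluations of the theorems, not simulations. We take $\tau_0=0.5$ s and $\ell=0.1$ s, as in [2].

### A. CACC

Let packets be sent every $T=0.1$ s with a uniform phase. If $Y$ is the time between successive deliveries, then $\bar A=\ell+\mathbb EY^2/(2\,\mathbb EY)$. Periodic loss patterns are started at a uniformly random point.

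| Loss pattern | Loss rate | Minimum headway $\bar A$ |
|---|---|---|
| None | 0 | 0.150 s |
| Every second packet lost | 0.5 | 0.200 s |
| Independent losses | 0.5 | 0.250 s |
| Ten delivered, ten lost | 0.5 | 0.425 s |

The loss rate alone does not determine the headway. With $k_e=0$, Theorem 3.1(b) covers every headway that exceeds the listed value by more than $0.5$ s. With $k_e=9$, this margin is $0.05$ s.

On the lossless link with four bits per packet, Theorem 3.3 places the minimum headway between $0.1503$ s and $0.1523$ s.

### B. CACC+

For independent Poisson links with $\nu=5$ deliveries per second, the minimum headway is $0.3$ s when $r=1$. For $r=3$, Corollary 3.1 with $q=2$ places it between $0.041$ s and $0.080$ s.

## V. Conclusion

For stationary packet timing that is independent of the motion, and ages with a finite sixth moment, the minimum mean-square string-stable headway of CACC is the mean age of information. For CACC+ with forwarding and independent, identically distributed senders, the corresponding limit for uniform string stability is the first-passage time constant of the network. For a lossless periodic link that is the follower's only source of information, the effect of quantization is determined to within $1.26$ bits per packet.

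These results concern string stability and do not guarantee collision avoidance. The feedback gains in our construction become small near the limits, so the recovery of the spacing is slow. It remains open to determine the limits under a prescribed recovery rate, under measurement noise, and under event-triggered transmission, where the timing of the packets itself carries information.
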